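\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\COV}{\mathrm{COV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\bt}{\mathrm{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Price of Sparse Learning with CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurate a CART regression tree is when it is grown on $n$ noiseless observations of $d$ independent inputs. The models are additive with nowhere flat components, and may also contain monotone interactions of any order. The partition that CART finds is as good as the best possible tree with $n/\log d$ leaves, and no better. Its error is given by a reverse water-filling formula, with constants that do not depend on the sample size, the dimension, the sparsity or the sizes of the components. Held-out leaf values attain this error without pruning or tuning. For a fixed number $d_0$ of relevant variables, the ordinary fully grown tree has prediction error of exact order $(\log(d)/n)^{2/d_0}$. It is therefore minimax rate optimal in fixed dimension, with no logarithmic loss, and no pruning removes the factor $\log d$. The formula also gives a necessary and sufficient condition for consistency: all but a vanishing share of the variance must come from $o(\log(n/\log d))$ variables. The upper bound extends to noisy responses.
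\end{abstract}

\section{Introduction}

A regression tree grown by CART \cite{breiman} selects its variables one split at a time. This is the usual explanation for why trees tolerate irrelevant inputs while nearest neighbor rules do not. Klusowski \cite{klusowski} made the explanation quantitative for noiseless responses. For uniform inputs and an additive model with $d_0$ smooth, nowhere flat components, \cite[Theorem 3]{klusowski} bounds the prediction error of pruned CART asymptotically by
\begin{equation}\label{eq:old}
\big((d/n)\log(n/d)\big)^{\Omega(1/d_0)}.
\end{equation}
That paper likens this to the rate of a kernel method that has been told the relevant variables. The likeness is one of form. The exponent in \eqref{eq:old} contains a small constant that depends on the components, whereas the nearest neighbor rule on the relevant variables has error of order $n^{-2/d_0}$. Nor does \eqref{eq:old} say what the true effect of $d$ is, or what happens when the model is only approximately sparse. We answer the underlying question:
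\begin{center}
\textit{How much accuracy does CART lose by not knowing which variables matter, and where?}
\end{center}

Most later work treats noisy responses. Klusowski and Tian \cite{kt}, extending \cite{scornet}, prove consistency for additive models under arbitrary designs, at a logarithmic rate. Polynomial rates follow from a sufficient impurity decrease (SID) condition \cite{chi,mw}; see \cite{sz} for binary inputs. Mazumder and Wang \cite{mw} verify SID for additive components that obey a reverse Poincar\'e inequality. As in \eqref{eq:old}, the constant in that inequality enters the exponent. Xu, Cai and Tan \cite{xct} recently obtained pointwise rates that are minimax up to logarithms in sparse models with noise. They use a stopping rule, and assume SID together with further structural conditions. Rates that are minimax up to logarithms are also available under a spectral gain condition \cite{vw} and for globally optimized trees \cite{xgt}. On the negative side, Tan, Agarwal and Yu \cite{tay} use rate-distortion theory to bound the error of all honest trees on additive models from below, and \cite{tkb} shows that greedy trees can fail on pure interactions of binary inputs. To our knowledge, none of this work gives the noiseless rate, shows that irrelevant inputs slow down CART on additive models, or has matching bounds that are uniform in the sparsity.

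We show that CART loses exactly a factor $\log d$ in sample size. On average, the terminal node that contains a point $\bx$ is as good as the best box of probability $\log(d)/n$ around $\bx$, chosen with full knowledge of the regression function, and it is no better (Theorem~\ref{thm:ideal}). This gives a precise form to the view of trees as adaptive nearest neighbor rules \cite{linjeon}. It follows that the greedy partition matches the optimal tree with $n/\log d$ leaves, model by model (Theorem~\ref{thm:water}). The bound \eqref{eq:old} is replaced by the exact order $(\log(d)/n)^{2/d_0}$, which the unpruned tree attains (Theorem~\ref{thm:sparse}).

The proofs in \cite{klusowski,chi,mw} contract the error once per level of the tree, so any constant lost in the contraction ends up in the exponent. We instead follow the \emph{shape} of the nodes along one path. Greedy splitting keeps each side within a constant factor of its ideal length, and these errors do not accumulate with depth. With $k$ variables in play they cost a factor $e^{O(k)}$ in volume, but such a factor changes the ideal error only by a constant. This is why our constants are free of the dimension. The lower bound rests on a separate observation. If a division of the points in a node can be described in a small multiple of $\log d$ bits, then many inputs produce it by chance, and CART cannot tell which of them matters.

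\subsection{Learning setting}

The training data $(\bX_i,Y_i)$, $1\le i\le n$, are independent copies of $(\bX,Y)$, where $\bX$ is uniform on $[0,1]^d$ and $Y=f(\bX)+\varepsilon$ for a nonconstant function $f$. The noise is independent of $\bX$ and satisfies $\E e^{u\varepsilon}\le e^{\sigma^2u^2/2}$ for all real $u$. Our main results concern the noiseless case $\sigma=0$ of \cite{klusowski}. We put
\[
\lambda=\log(ed)\quad\text{if }\sigma=0,\qquad \lambda=\log(end)\quad\text{if }\sigma>0.
\]
The prediction error of a rule $\widehat Y$ is $\Err(\widehat Y)=\int(\widehat Y(\bx)-f(\bx))^2d\bx$. A \emph{box} $\bt=\prod_jI_j(\bt)$ is a product of nondegenerate subintervals of $[0,1]$. It has volume $|\bt|$ and contains $N(\bt)$ training points. We abbreviate $\VAR(f(\bX)\mid\bX\in\bt)$ to $\VAR(f\mid\bt)$.

Positive constants $c,C,c_1,C_1,\dots$, and those implied by $\asymp$, depend only on the number $A$ in Assumptions~\ref{ass:main} and~\ref{ass:weights}, unless we say otherwise. Unnumbered constants may change from line to line. All proofs are in the supplement.

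\section{Preliminaries}

\subsection{Growing the tree}

A split of a node $\bt$ along $X_j$ at $s$ has daughters $\bt_L=\{\bx\in\bt:x_j\le s\}$ and $\bt_R=\bt\setminus\bt_L$. Its decrease in impurity is
\[
\widehat\Delta(j,s,\bt)=\frac{N(\bt_L)N(\bt_R)}{N(\bt)^2}\big(\overline Y_{\bt_L}-\overline Y_{\bt_R}\big)^2,
\]
where bars denote averages over the training points in a node. We set it to zero if a daughter is empty. With $P_L=|\bt_L|/|\bt|$ and $P_R=1-P_L$, the population version is
\[
\Delta(j,s,\bt)=P_LP_R\big(\E[Y\mid\bX\in\bt_L]-\E[Y\mid\bX\in\bt_R]\big)^2.
\]
A \emph{candidate} split consists of a coordinate and a gap between two consecutive values of that coordinate in the node. CART picks a candidate that maximizes $\widehat\Delta$, uniformly at random if there are several. The threshold may be placed anywhere inside the gap, for instance at its midpoint. Splitting continues until the responses in each node are all equal. The result is the fully grown tree $\Tm$, and $\bt(\bx)$ denotes its terminal node containing $\bx$.

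\subsection{Labeling the tree}

The quality of the partition is measured by its approximation error
\[
\App(\Tm)=\int\VAR(f\mid\bt(\bx))\,d\bx .
\]
Every pruned subtree of $\Tm$, with any leaf values, has prediction error at least $\App(\Tm)$.

The ordinary CART predictor is $\widehat Y(\Tm,\bx)=\overline Y_{\bt(\bx)}$. We also consider honest leaf values \cite{athey}, computed from a second, independent sample of size $n$. For $1\le m\le n$, let $\bt_m(\bx)$ be the deepest node of $\Tm$ that contains $\bx$ and at least $m$ points of the second sample. Let $\widehat Y_m(\bx)$ be the average of their responses. Without noise we use $m=1$, so there is nothing to tune.

\subsection{The regression model}

Let $h_1,\dots,h_d$ be nonnegative integrable functions on $[0,1]$. Write $v_j(I)=\int_Ih_j$ for an interval $I$, and $v_j(\bt)=v_j(I_j(\bt))$ for a box. For an additive model $f=\sum_jg_j(x_j)$ one takes $h_j=|g_j'|$, so that $v_j(I)$ is the total variation of $g_j$ on $I$. An input is \emph{irrelevant} if $h_j=0$.

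\begin{assumption}\label{ass:main}
There is $A\ge2$ such that, for every $j$:
\begin{enumerate}
\item[(i)] changing $x_j$ within an interval $I$ changes $f(\bx)$ by at most $v_j(I)$;
\item[(ii)] in every box $\bt$, the main effect $\E[f(\bX)\mid\bX\in\bt,X_j]$ has conditional standard deviation at least $v_j(\bt)/A$.
\end{enumerate}
\end{assumption}

For additive models, this is the reverse Poincar\'e inequality of \cite{mw}. The next assumption is used only to summarize each variable by a single weight.

\begin{assumption}\label{ass:weights}
The weights $w_j=\sup h_j$ are finite, and $\int_0^1\log^2(w_j/h_j)\le A^2$ whenever $w_j>0$.
\end{assumption}

Neither assumption restricts the number or the sizes of the nonzero weights.

\begin{proposition}\label{prop:examples}
Let $f(\bx)=F(g_1(x_1),\dots,g_d(x_d))$, where the difference quotients of $F$ in each argument lie in $[\beta,1]$ for some $\beta>0$. Suppose each $g_j$ is a real multiple, possibly zero, of one of the following:
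\begin{enumerate}
\item[(a)] a polynomial of degree at most $r$;
\item[(b)] a function whose difference quotients lie in $[\beta,1]$;
\item[(c)] a member of a fixed finite family of nowhere flat functions. Here \emph{nowhere flat} means that at each point of $[0,1]$ some derivative of positive order exists nearby, and is continuous and nonzero at the point.
\end{enumerate}
Then both assumptions hold with $h_j=|g_j'|$, and $A$ depends only on $\beta$, $r$ and the family.
\end{proposition}

Taking $F$ to be the sum, case (c) contains the models of \cite[Theorem 3]{klusowski}. Other choices of $F$ give link functions and interactions among any number of variables.

\section{Bounding the Approximation Error}

Assumption~\ref{ass:main} is in force throughout this section. For a box $\bt$, put
\[
V(\bt)=\sum_jv_j(\bt)^2,\qquad \omega(\bt)=\max_jv_j(\bt).
\]
Unlike the variance, these quantities cannot increase when we pass to a smaller box.

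\subsection{Splitting criterion and variation}

The first lemma expresses the variance and the splitting criterion in terms of the $v_j$. Its lower bound on $\Delta$ comes from averaging over split points, a device from \cite{klusowski} that is also used in \cite{kt,mw}.

\begin{lemma}\label{lmm:gain}
Given $\bX\in\bt$, the centered variable $f(\bX)$ is sub-Gaussian with variance proxy $V(\bt)/4$. Moreover, for all $j$ and $s$,
\[
\frac{V(\bt)}{A^2}\le\VAR(f\mid\bt)\le\frac{V(\bt)}4,\qquad
\Delta(j,s,\bt)\le P_LP_R\,v_j(\bt)^2,\qquad
\max_s\Delta(j,s,\bt)\ge\frac{4v_j(\bt)^2}{A^4}.
\]
\end{lemma}

Thus the squared Pearson correlation between $f(\bX)$ and the best decision stump is of order $\omega(\bt)^2/V(\bt)$. We do not need this ratio to stay away from zero.

\subsection{Location of splits}

\begin{lemma}\label{lmm:doubling}
There is $a\ge1$, depending only on $A$, such that for every relevant input $j$ and all nondegenerate intervals $J\subset I\subset[0,1]$,
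\[
c\,(|J|/|I|)^{a}\le v_j(J)/v_j(I)\le C\,(|J|/|I|)^{1/a}.
\]
\end{lemma}

Call a split of $\bt$ \emph{sound} if $\Delta(j,s,\bt)\ge\omega(\bt)^2/A^4$. This plays the role of the competitive splits in \cite{xct}. By Lemma~\ref{lmm:gain}, a sound split has $\min(P_L,P_R)\ge A^{-4}$ and $v_j(\bt)\ge\omega(\bt)/A^2$. Lemma~\ref{lmm:doubling} then gives $c_1\in(0,1]$ such that both daughters $\bt'$ satisfy
\begin{equation}\label{eq:sound}
v_j(\bt')\ge c_1\omega(\bt),\qquad\text{and hence}\qquad V(\bt')\ge c_1^2V(\bt).
\end{equation}

\begin{definition}
A box $\bt$ is \emph{regular} if, for every $j$, either $I_j(\bt)=[0,1]$ or $v_j(\bt)\ge c_1\omega(\bt)$.
\end{definition}

The root is regular. By \eqref{eq:sound}, a sound split of a regular box has regular daughters, with the same constant $c_1$.

\subsection{Shape of the nodes}

Let $\tau_j=v_j([0,1])$. For $\ell=0,1,\dots$, define
\[
\theta_\ell=2^{-\ell}\max_j\tau_j,\qquad Q_\ell=\sum_j\min(\tau_j,\theta_\ell)^2,\qquad k_\ell=Q_\ell/\theta_\ell^2 .
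\]
The number $k_\ell\ge1$ is the effective number of variables at resolution $\theta_\ell$. It is nondecreasing in $\ell$, and $Q_\ell/4\le Q_{\ell+1}\le Q_\ell$. A box has \emph{level} $\ell$ if $\theta_{\ell+1}<\omega(\bt)\le\theta_\ell$. Every box of level at least $\ell$ has $V(\bt)\le Q_\ell$.

For a fixed point $\bx$, let $B_\ell=B_\ell(\bx)$ be the box whose $j$th side consists of all $y\in[0,1]$ with $|\int_{x_j}^yh_j|\le\theta_\ell$. These boxes are deterministic and decrease with $\ell$. Their $j$th side is $[0,1]$ when $\tau_j\le\theta_\ell$, and
\begin{equation}\label{eq:B}
\min(\tau_j,\theta_\ell)\le v_j(B_\ell)\le2\min(\tau_j,\theta_\ell).
\end{equation}
Every box of level at least $\ell$ that contains $\bx$ lies in $B_\ell$. The next two lemmas say that regular boxes are close to $B_\ell$, and that $B_\ell$ is close to optimal.

\begin{lemma}\label{lmm:regular}
Let $S_\ell=\{j:\tau_j\ge c_1\theta_\ell/2\}$. Then $|S_\ell|\le Ck_\ell$. If $\bt$ is a regular box of level $\ell$ containing $\bx$, then $I_j(\bt)=[0,1]$ for $j\notin S_\ell$, and
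\[
V(\bt)\ge c_1^2Q_\ell/4,\qquad |\bt|\ge e^{-C_1k_\ell}|B_\ell|.
\]
\end{lemma}

\begin{lemma}\label{lmm:slack}
For every $K>0$ there is $c(A,K)>0$ such that every box $R\ni\bx$ with $|R|\ge e^{-Kk_\ell}|B_\ell|$ has $V(R)\ge c(A,K)\,Q_\ell$.
\end{lemma}

\subsection{Empirical splits}

Along the path of $\bx$, the regular nodes of level $\ell$ occupy a fraction at least $e^{-C_1k_\ell}$ of one deterministic box. We therefore need concentration only inside that box, and only to accuracy $e^{-O(k_\ell)}$. Without noise, this costs no factor of $\log n$.

\begin{lemma}\label{lmm:empirical}
For every $K\ge1$ there is $C_2=C_2(A,K)\ge\max(C_1,1)$ with the following property. Fix $\bx$, $\ell$ and $1\le m\le n$, and suppose that
\begin{equation}\label{eq:u}
u_\ell:=\frac{n|B_\ell|}{m\lambda}\,e^{-C_2k_\ell}\ge1\qquad\text{and}\qquad mQ_\ell\ge\sigma^2 .
\end{equation}
Then an event $E_\ell$ of probability at least $1-e^{-Ku_\ell}$ ensures the following for all regular boxes $\bt\ni\bx$ of level $\ell$. The maximum of $\widehat\Delta(\cdot,\cdot,\bt)$ is positive, every maximizing split is sound, and each of its daughters contains at least $m$ points of the second sample.
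\end{lemma}

\section{Main Results}\label{sec:main}

In this section $Y=f(\bX)$ and
\[
p_n=\min\{1,\log(ed)/n\}.
\]
The three theorems hold for all $n\ge1$ and $d\ge1$.

\subsection{Ideal neighborhoods and optimal trees}

An oracle that knows $f$ could choose a separate neighborhood for each $\bx$, with its own variables and side lengths. Among neighborhoods of probability at least $p$, the least variance it can achieve is
\[
D(\bx,p)=\inf\big\{\VAR(f\mid R):\ R\text{ a box},\ \bx\in R,\ |R|\ge\min(p,1)\big\}.
\]

\begin{theorem}\label{thm:ideal}
Under Assumption~\ref{ass:main}, $\E\,\VAR(f\mid\bt(\bx))\le CD(\bx,p_n)$ for every $\bx\in[0,1]^d$, and
\[
c\int D(\bx,p_n)\,d\bx\ \le\ \E\,\App(\Tm)\ \le\ \E\,\Err(\widehat Y_1)\ \le\ C\int D(\bx,p_n)\,d\bx .
\]
\end{theorem}

To evaluate the integral, define for $0<p\le1$
\begin{equation}\label{eq:W}
W(p)=\min\Big\{\sum_jw_j^2z_j^2:\ z\in(0,1]^d,\ \prod_jz_j\ge p\Big\},
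\end{equation}
and let $W(p)=W(1)$ for $p>1$. The solution is given by reverse water-filling:
\[
W(p)=\sum_j\min(w_j,\vartheta)^2,\qquad\text{where}\quad\prod_{j:\,w_j>\vartheta}\frac{\vartheta}{w_j}=p .
\]
This is the distortion-rate function of independent Gaussian variables with variances $w_j^2$, at rate $\log(1/p)$ \cite[Section 10.3]{cover}. For $M\ge1$, let $\Opt(M)$ be the infimum of $\sum_\bt|\bt|\VAR(f\mid\bt)$ over all partitions of the cube into at most $M$ boxes.

\begin{theorem}\label{thm:water}
Under Assumptions~\ref{ass:main} and~\ref{ass:weights},
\[
\E\,\App(\Tm)\ \asymp\ \E\,\Err(\widehat Y_1)\ \asymp\ W(p_n)\ \asymp\ \Opt(1/p_n).
\]
The same holds if $\Opt$ is restricted to partitions generated by trees.
\end{theorem}

The lower bound on $\Opt$ is a variant of the rate-distortion argument of \cite{tay}. What is new is that greedy empirical splits attain it, and that they do so with exactly $n/\log(ed)$ effective leaves. The theorem needs no exact sparsity. For example, let $w_j=j^{-b}$ with $b>1/2$, and put $L_n=\log(1/p_n)$. If $1\le L_n\le d/4$, the error is of order $L_n^{1-2b}$, with constants that also depend on $b$.

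\subsection{Exact rates for sparse models}

The next theorem is about the ordinary, fully grown tree, with no second sample.

\begin{theorem}\label{thm:sparse}
Under Assumptions~\ref{ass:main} and~\ref{ass:weights}, suppose that $d_0$ of the weights lie in $[1/A,1]$ and the others are zero. Then
\[
c\,d_0\,p_n^{2/d_0}\ \le\ \E\,\Err(\widehat Y(\Tm))\ \le\ \sup_{\bx}\E\big(\widehat Y(\Tm,\bx)-f(\bx)\big)^2\ \le\ C\,d_0^2\,p_n^{2/d_0}.
\]
The lower bound holds for every data dependent pruning of $\Tm$ and all leaf values. The honest tree satisfies $\E\,\Err(\widehat Y_1)\asymp d_0\,p_n^{2/d_0}$.
\end{theorem}

In particular, for each model in \cite[Theorem 3]{klusowski} and all $n\ge\log(ed)$, the unpruned tree has expected error of exact order
\[
\big(\log(ed)/n\big)^{2/d_0},
\]
with constants that depend only on the $d_0$ components. If the irrelevant inputs were removed, the order would be $n^{-2/d_0}$. Not knowing them thus multiplies the error by a factor of order $(\log(ed))^{2/d_0}$.

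\begin{remark}
For fixed $d$, the rate $n^{-2/d_0}$ is minimax over the models in Proposition~\ref{prop:examples} with $\beta=1/2$ and $g_j(x_j)=x_j\one(j\le d_0)$. The argument is classical. Divide $[0,1]^{d_0}$ into $\lceil(2n)^{1/d_0}\rceil^{d_0}$ equal cubes. On each cube, add to $\frac34\sum_{j\le d_0}x_j$ one quarter of the distance to the boundary of the cube, with an independent random sign. At least half of the cubes contain no observation, so every estimator has average error at least $c(d_0)n^{-2/d_0}$. On purely additive models, methods other than single trees can converge faster; compare \cite{tay}.
\end{remark}

\subsection{A necessary and sufficient condition for consistency}

\begin{corollary}\label{cor:iff}
Consider a sequence of models, with $f$ and $d$ depending on $n$, that satisfy Assumptions~\ref{ass:main} and~\ref{ass:weights} with the same $A$. Suppose $\VAR(f(\bX))=1$, and order the weights as $w_1\ge w_2\ge\cdots$. The following are equivalent.
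\begin{enumerate}
\item[(i)] Some pruning and labeling of $\Tm$ has expected prediction error tending to zero.
\item[(ii)] $\E\,\Err(\widehat Y_1)\to0$.
\item[(iii)] There are integers $q_n\ge1$ with $q_n^{-1}\log\big(n/\log(ed)\big)\to\infty$ and $\sum_{j>q_n}w_j^2\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rmk:ties}
Our upper bounds hold for every way of breaking ties. The lower bounds need some convention. If $f$ is a monotone function of $x_1$ alone, a split along $X_1$ is always optimal, and a rule that favors $X_1$ pays nothing for the other inputs. Randomness is not essential, however. Theorem~\ref{thm:sparse} also holds when ties go to the lowest index, provided the first $\lceil\sqrt d\rceil$ inputs are irrelevant.
\end{remark}

\begin{remark}
Since the threshold may lie anywhere in its gap, all results extend to independent inputs with continuous distribution functions. The assumptions are then imposed after transforming each input to be uniform.
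\end{remark}

\section{Extension to Noisy Responses}

With noise, the leaf values must average several responses. The honest tree then does as well as an ideal $m$-nearest neighbor rule based on $n/\log(end)$ observations.

\begin{theorem}\label{thm:noise}
Let $\sigma>0$. Under Assumption~\ref{ass:main}, for all $d$ and $1\le m\le n$,
\[
\E\,\Err(\widehat Y_m)\le C\int D\Big(\bx,\frac{m\log(end)}n\Big)d\bx+\frac{C\sigma^2}m .
\]
If Assumption~\ref{ass:weights} also holds, the integral is at most $W(m\log(end)/n)$.
\end{theorem}

Consider the sparse models of Theorem~\ref{thm:sparse}, and suppose $r_n=(\sigma^2\lambda/n)^{2/(d_0+2)}\le1$. The choice $m=\lceil\sigma^2/r_n\rceil$ gives
\[
\E\,\Err(\widehat Y_m)\le Cd_0\Big\{\Big(\frac{\sigma^2\log(end)}n\Big)^{2/(d_0+2)}+\Big(\frac{\log(end)}n\Big)^{2/d_0}\Big\},
\]
where $C$ does not depend on $d_0$. The first term has the exponent of the lower bound for honest trees in \cite{tay}. The second takes over when the noise is small. We do not claim that the logarithm is sharp when $\sigma>0$.

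\section{Conclusion}

In the noiseless models studied here, the greedy choice of splits costs only a constant factor in error, and the search over $d$ variables costs a factor $\log d$ in sample size. These two facts determine the order of the error at every degree of sparsity.

Some questions remain. For ordinary leaf values, the two sides of Theorem~\ref{thm:sparse} differ by a factor $d_0$, and we do not know whether it can be removed. With noise, we have proved only an upper bound. Finally, the analysis uses independence of the inputs and Assumption~\ref{ass:main}, which excludes jumps and interactions without main effects.

\newpage
\appendix
\section*{Supplementary Material}

Appendix~\ref{app:main} proves the lemmas and theorems of the paper. Appendix~\ref{app:aux} contains a counting lemma and the proof of Proposition~\ref{prop:examples}. We use two standard inequalities \cite[Chapters 2 and 6]{blm}.

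\emph{Bounded differences.} If $U$ is a function of independent variables, and the $j$th can change it by at most $b_j$, then $\E e^{u(U-\E U)}\le\exp(u^2\sum_jb_j^2/8)$ for all real $u$.

\emph{Bernstein.} If the $\xi_i$ are independent and $\sum_i\E|\xi_i|^q\le\frac{q!}2\nu b^{q-2}$ for all integers $q\ge2$, then $\Prob(|\sum_i(\xi_i-\E\xi_i)|\ge y)\le2\exp\big(-y^2/(2\nu+2by)\big)$ for $y>0$.

\section{Main Proofs}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lmm:gain}]
Condition on $\bX\in\bt$; the coordinates remain independent. Bounded differences gives the sub-Gaussian bound, and with it the upper bound on the variance. Let $\mu_j(X_j)$ be the $j$th main effect. The centered main effects are the projections of the centered $f$ onto mutually orthogonal subspaces. Hence $\VAR(f\mid\bt)\ge\sum_j\VAR(\mu_j)\ge V(\bt)/A^2$.

By Assumption~\ref{ass:main}(i), $\mu_j$ is absolutely continuous with $|\mu_j'|\le h_j$ almost everywhere. The two daughter means are averages of $\mu_j$, so they differ by at most $v_j(\bt)$. This is the upper bound on $\Delta$. Finally, $\COV(\mu_j,\one(X_j>s))^2=P_LP_R\,\Delta(j,s,\bt)\le\Delta(j,s,\bt)/4$, and so
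\[
\frac{v_j(\bt)^2}{A^2}\le\VAR(\mu_j)=\int_{I_j(\bt)}\mu_j'(s)\,\COV(\mu_j,\one(X_j>s))\,ds\le\frac{v_j(\bt)}2\max_s\sqrt{\Delta(j,s,\bt)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:doubling}]
Put $\eta=1/(4A^2)$. Let $I^\circ$ be the interval with the same center $y$ as $I$ and length $(1-2\eta)|I|$. In any box with $j$th side $I$,
\[
v_j(I)^2/A^2\le\E\big(\mu_j(X_j)-\mu_j(y)\big)^2\le v_j(I^\circ)^2+2\eta\,v_j(I)^2 .
\]
Thus $v_j(I^\circ)\ge v_j(I)/(2A)$. Any subinterval of $I$ of length at least $(1-\eta)|I|$ contains the interior of $I^\circ$, and so obeys the same bound. One can pass from $I$ to $J$ in $\lceil\log(|J|/|I|)/\log(1-\eta)\rceil$ such steps, which proves the lower bound. In particular, $v_j$ is positive on all nondegenerate intervals.

If $|J|\le|I|/2$, then $I\setminus J$ contains an interval of length at least $|I|/4$. The lower bound then gives $v_j(J)\le(1-c)v_j(I)$. In general, iterating this $\lfloor\log_2(|I|/|J|)\rfloor$ times proves the upper bound. Increasing $a$ weakens both bounds, so one value serves for both.
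\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:regular}]
Each $j\in S_\ell$ contributes at least $c_1^2/4$ to $k_\ell$, so $|S_\ell|\le4k_\ell/c_1^2$. If $I_j(\bt)\ne[0,1]$, then $\tau_j\ge v_j(\bt)\ge c_1\theta_\ell/2$, and so $j\in S_\ell$. Otherwise $v_j(\bt)=\tau_j$. In both cases $v_j(\bt)\ge\frac{c_1}2\min(\tau_j,\theta_\ell)$, which bounds $V(\bt)$.

For a side other than $[0,1]$, \eqref{eq:B} gives $v_j(\bt)/v_j(B_\ell)\ge c_1/4$. Since $\bt\subset B_\ell$, the upper bound in Lemma~\ref{lmm:doubling} gives $|I_j(\bt)|\ge c|I_j(B_\ell)|$. There are at most $Ck_\ell$ such sides.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:slack}]
Drop the subscript $\ell$. Put $b_j=\min(\tau_j,\theta)$, $r_j=v_j(R)$ and $y_j=\log(|I_j(R)|/|I_j(B)|)$. The union $U_j=I_j(R)\cup I_j(B)$ is an interval, because both sets contain $x_j$. By \eqref{eq:B}, $b_j\le v_j(U_j)\le r_j+2b_j$. For relevant $j$, apply the lower bound of Lemma~\ref{lmm:doubling} to $I_j(R)\subset U_j$ and the upper bound to $I_j(B)\subset U_j$. This yields
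\begin{equation}\label{eq:sides}
e^{y_j}\le\min\big\{1,(Cr_j/b_j)^{1/a}\big\}\,\big(C(2+r_j/b_j)\big)^a .
\end{equation}
Suppose $V(R)\le\epsilon^2Q/2$ for some $\epsilon\in(0,1)$. Let $J$ be the set of relevant $j$ with $r_j\le\epsilon b_j$. Then $\sum_{j\notin J}b_j^2\le V(R)/\epsilon^2\le Q/2$. Since $b_j\le\theta$, it follows that $|J|\ge k/2$. There are three kinds of coordinates.
\begin{itemize}
\item If $j\in J$, then $y_j\le C+a^{-1}\log\epsilon$ by \eqref{eq:sides}.
\item If $j\notin J$ and $\tau_j\le\theta$, then $I_j(B)=[0,1]$ and $y_j\le0$.
\item At most $k$ coordinates remain. They have $b_j=\theta$, so $y_j\le C(1+r_j^2/\theta^2)$ by \eqref{eq:sides}. These $y_j$ sum to at most $Ck$.
\end{itemize}
For $\epsilon=\epsilon(A,K)$ small enough, we obtain
\[
\log\frac{|R|}{|B|}=\sum_jy_j\le Ck+\frac k2\Big(C+\frac{\log\epsilon}a\Big)<-Kk .
\]
This contradicts the hypothesis, so $V(R)>\epsilon^2Q/2$.
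\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:empirical}]
Drop the subscript $\ell$, and put $\bar N=n|B|=um\lambda e^{C_2k}$. For a function $\phi$, write
\[
P\phi=\E[\phi(\bX)\mid\bX\in B],\qquad \widehat P\phi=\frac1{\bar N}\sum_{\bX_i\in B}\phi(\bX_i),
\]
and let $P(R)=P\one_R$ and $\widehat P(R)=\widehat P\one_R$. Let $Z=(f-Pf)/\theta$. By Lemma~\ref{lmm:gain} and \eqref{eq:B}, $Z$ is sub-Gaussian under $P$ with variance proxy $k$. Hence $PZ^2\le k$, and each $\phi\in\{1,Z_+,Z_-,Z^2\}$ satisfies $P\phi^q\le q!(Ck)^q$ for all integers $q\ge1$.

\emph{Step 1: uniform deviations.} Let $\mathcal R$ consist of the boxes $R\subset B$ for which there is a $j$ such that all sides outside $S\cup\{j\}$ equal $[0,1]$. By Lemma~\ref{lmm:regular}, it contains the boxes $\bt$ of the statement and all their possible daughters. Let $\delta=e^{-C_3k}$, with $C_3$ chosen in Step 2.

For each $j$, divide the sides of $B$ indexed by $S\cup\{j\}$ into $M=\lceil Ck^3/\delta^2\rceil$ equal pieces. Altogether there are at most $d(M+1)^{2|S|+2}$ boxes with endpoints on one of these grids. Almost surely no observation lies on a grid hyperplane. Apart from such hyperplanes, each $R\in\mathcal R$ lies between grid boxes $R_-\subset R\subset R_+$, with $R_-$ possibly empty and $P(R_+\setminus R_-)\le2(|S|+1)/M$. By Cauchy--Schwarz and the choice of $M$, each of the four functions satisfies $P(\phi\one_{R_+\setminus R_-})\le\delta/4$.

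For a grid box $R$, apply Bernstein's inequality with $\nu=C\bar Nk^2$ and $b=Ck$. It bounds the probability that $|(\widehat P-P)(\phi\one_R)|>\delta/4$ by $2\exp(-c\bar N\delta^2/k^2)$. The four functions are nonnegative and $Z=Z_+-Z_-$. Therefore
\begin{equation}\label{eq:uniform}
|(\widehat P-P)(\phi\one_R)|\le\delta\qquad\text{for all }R\in\mathcal R\text{ and }\phi\in\{1,Z,Z^2\},
\end{equation}
for both samples, except with probability at most
\begin{equation}\label{eq:fail1}
16d(M+1)^{2|S|+2}e^{-c\bar N\delta^2/k^2}\le\exp\Big(\lambda+C(1+C_3)k^2-\frac{c\,u\lambda\,e^{(C_2-2C_3)k}}{k^2}\Big).
\end{equation}

\emph{Step 2: the criterion without noise.} Put $H(R)=(PZ\one_R)^2/P(R)$. Define $\widehat H$ in the same way from $\widehat P$, with $0/0=0$. Assume \eqref{eq:uniform}. If $P(R)\le2\sqrt\delta$, then Cauchy--Schwarz gives
\[
H(R)\le P(Z^2\one_R)\le Ck\delta^{1/4},\qquad \widehat H(R)\le\widehat P(Z^2\one_R)\le Ck\delta^{1/4}.
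\]
Otherwise $\widehat P(R)\ge\sqrt\delta$. Since $|PZ\one_R|\le\sqrt k$ and $H(R)\le k$, we then have
\[
|\widehat H(R)-H(R)|\le\frac{\delta(2\sqrt k+\delta)+k\delta}{\widehat P(R)}\le4k\sqrt\delta .
\]
So $|\widehat H-H|\le Ck\delta^{1/4}$ on all of $\mathcal R$, including the daughters of splits close to an edge.

For a split of $\bt$, the sum of squares decomposition gives
\[
G:=\frac{P(\bt)\Delta(j,s,\bt)}{\theta^2}=H(\bt_L)+H(\bt_R)-H(\bt).
\]
Let $\widehat G_Y=N(\bt)\widehat\Delta(j,s,\bt)/(\bar N\theta^2)$. Define $\widehat G_f$ and $\widehat G_\varepsilon$ by using $f(\bX_i)$ and $\varepsilon_i$ as the responses. Then $\widehat G_f=\widehat H(\bt_L)+\widehat H(\bt_R)-\widehat H(\bt)$. Put $\gamma_0^2=e^{-C_1k}/(4A^4)$. Since $k\ge1$, we can choose $C_3=C_3(A)$ so that $\delta\le\gamma_0^2$ and $|\widehat G_f-G|\le\gamma_0^2/16$ for all these splits. In particular,
\begin{equation}\label{eq:signal}
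\big|\widehat G_f^{1/2}-G^{1/2}\big|\le\gamma_0/4 .
\end{equation}

\emph{Step 3: the noise.} Suppose $\sigma>0$, and condition on the inputs. For a split with nonempty daughters, $N(\bt)\widehat\Delta$ is the squared inner product of the response vector with a unit vector. That vector depends only on which points lie in each daughter, so at most $d(n+1)^{2|S|+1}$ vectors occur. It follows that $|\widehat G_Y^{1/2}-\widehat G_f^{1/2}|\le\widehat G_\varepsilon^{1/2}$. Also, $\widehat G_\varepsilon^{1/2}\le\gamma_0/4$ for all these splits, except with probability at most
\begin{equation}\label{eq:fail2}
2d(n+1)^{2|S|+1}\exp\Big(-\frac{\bar N\theta^2\gamma_0^2}{32\sigma^2}\Big)\le\exp\Big(Ck\lambda-\frac{c\,u\lambda\,e^{(C_2-C_1)k}}k\Big).
\end{equation}
Here we used $\sigma^2\le mk\theta^2$ and $\lambda=\log(end)$. Since $u,\lambda,k\ge1$, a large enough $C_2(A,K)$ makes each of \eqref{eq:fail1} and \eqref{eq:fail2} at most $e^{-Ku}/2$. Let $E_\ell$ be the event that neither failure occurs.

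\emph{Step 4: conclusion.} Let $\bt\ni\bx$ be regular of level $\ell$, and put $\gamma^2=P(\bt)\omega(\bt)^2/(A^4\theta^2)$. A split is sound exactly when $G^{1/2}\ge\gamma$. Lemma~\ref{lmm:regular} gives $\gamma\ge\gamma_0$, and Lemma~\ref{lmm:gain} gives $\max G^{1/2}\ge2\gamma$. On $E_\ell$, \eqref{eq:signal} and Step 3 show that $|\widehat G_Y^{1/2}-G^{1/2}|\le\gamma/2$ for every split. So an empirical maximizer has $\widehat G_Y^{1/2}\ge3\gamma/2>0$ and $G^{1/2}\ge\gamma$, which means that it is sound. Its daughters $\bt'$ have $P(\bt')\ge A^{-4}P(\bt)\ge4\gamma_0^2$. By \eqref{eq:uniform}, each contains at least $3\gamma_0^2\bar N$ points of the second sample. This is at least $m$ when $C_2$ is large enough.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:ideal} and~\ref{thm:noise}]
We treat all $\sigma\ge0$ and $1\le m\le n$ together, and write $p=m\lambda/n$. Fix $\bx$. Let $\ell^*$ be the least $\ell$ for which one of the conditions in \eqref{eq:u} fails. It is finite because $|B_\ell|\to0$.

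\emph{Step 1: the failure probabilities are summable.} Let $\ell<\ell^*$. Since $k_\ell\le k_{\ell^*-1}$ and $u_{\ell^*-1}\ge1$, we have $u_\ell\ge|B_\ell|/|B_{\ell^*-1}|$. Apply \eqref{eq:B} and the lower bound of Lemma~\ref{lmm:doubling} in a coordinate with the largest $\tau_j$. This gives
\[
u_\ell\ge\max\big\{1,\;c\,2^{(\ell^*-\ell)/a}\big\},
\]
where $c$ does not depend on $K$. We now fix $K=K(A)$, and with it $C_2$, so that
\begin{equation}\label{eq:sum}
\sum_{\ell<\ell^*}4^{\ell^*-\ell}\,\Prob(E_\ell^c)\le\sum_{i\ge1}4^i\exp\big(-K\max\{1,c\,2^{i/a}\}\big)\le\frac18 .
\end{equation}

\emph{Step 2: the path of $\bx$.} Let $\Lambda$ be the least $\ell<\ell^*$ for which $E_\ell$ fails, and let $\Lambda=\ell^*$ if there is none. Start at the root, which is regular and contains $n\ge m$ points of the second sample. As long as the current node is regular with level below $\Lambda$, Lemma~\ref{lmm:empirical} shows that CART splits it soundly. The daughter containing $\bx$ is then regular and contains at least $m$ points of the second sample. The tree is finite, so the path reaches a first node $\bt^\circ$ of level at least $\Lambda$. This node is regular, and $\bt(\bx)\subset\bt_m(\bx)\subset\bt^\circ$. Therefore $V(\bt_m(\bx))\le Q_\Lambda\le4^{\ell^*-\Lambda}Q_{\ell^*}$, and \eqref{eq:sum} gives $\E V(\bt_m(\bx))\le2Q_{\ell^*}$.

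By the definition of $\ell^*$, either $Q_{\ell^*}<\sigma^2/m$ or $\min(p,1)\ge e^{-C_2k_{\ell^*}}|B_{\ell^*}|$. In the second case, Lemmas~\ref{lmm:slack} and~\ref{lmm:gain} give $Q_{\ell^*}\le CD(\bx,p)$. Thus, for every $\bx$,
\begin{equation}\label{eq:pointwise}
\E V(\bt(\bx))\le\E V(\bt_m(\bx))\le CD(\bx,p)+2\sigma^2/m .
\end{equation}
With $\sigma=0$, $m=1$ and Lemma~\ref{lmm:gain}, this proves the pointwise claim in Theorem~\ref{thm:ideal}.

\emph{Step 3: honest leaf values.} Condition on the tree. Let $\bX$ be an independent test point, and let $\bX_i'$ be the inputs of the second sample. The noise in that sample adds at most $\sigma^2/m$ to the expected error. By convexity, the rest is at most the expected average of $(f(\bX_i')-f(\bX))^2$ over the points $\bX_i'\in\bt_m(\bX)$.

Fix an internal node $\bt$. The event $\{\bt_m(\bX)=\bt\}$ depends only on which of $\bX,\bX_1',\dots,\bX_n'$ lie in $\bt_L$ and which lie in $\bt_R$. Given this information, the points in $\bt$ are independent and uniform on their respective daughters. Each daughter has variance at most $V(\bt)/4$, and the two means differ by at most $\omega(\bt)$. So each squared difference has conditional expectation at most $2V(\bt)$. For a terminal node, the same follows by conditioning on which points lie in $\bt$. Summing over nodes,
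\[
\E\,\Err(\widehat Y_m)\le2\int\E V(\bt_m(\bx))\,d\bx+\sigma^2/m .
\]
Now apply \eqref{eq:pointwise}. The middle inequality of Theorem~\ref{thm:ideal} holds because $\widehat Y_1$ is constant on the terminal nodes of $\Tm$. The last sentence of Theorem~\ref{thm:noise} is \eqref{eq:DW} below.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ideal}]
Here $\sigma=0$, $m=1$ and $\lambda=\log(ed)$. Put $\kappa(\bt)=V(\bt)/\omega(\bt)^2\ge1$. A pair of disjoint, nonempty sets of training points, of sizes $q$ and $q'$, is \emph{simple} if $\binom{q+q'}q\le d^{1/4}$. A coordinate \emph{separates} the pair if all its values on one set are smaller than all its values on the other. For a large constant $C_4$, call a node $\bt$ of $\Tm$ \emph{critical} if:
\begin{enumerate}
\item[(a)] $V(\bt)\ge c_1^2D(\mathbf y,p_n)$ for every $\mathbf y\in\bt$;
\item[(b)] $N(\bt)\le e^{C_4\kappa(\bt)}\lambda$;
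\item[(c)] if $\lambda>e^{C_4\kappa(\bt)}$, then every simple pair in $\bt$ is separated by at least $\sqrt d$ coordinates.
\end{enumerate}
These conditions depend only on the box $\bt$ and the training data. We show that critical nodes cover half of the cube on average, and that the tree below such a node reduces $V$ by at most a constant factor.

\emph{Step 1: each $\bx$ lies in a critical node with probability at least $1/2$.} Use the notation of the previous proof, with $B=B_{\ell^*}(\bx)$ and $k=k_{\ell^*}$. By \eqref{eq:sum}, $\Lambda=\ell^*$ with probability at least $7/8$. On this event, we check the three conditions for $\bt^\circ\subset B$.

Condition (a) is immediate from Lemma~\ref{lmm:gain} if $\bt^\circ$ is the root. Otherwise its parent $\bt'$ is regular of some level $\ell<\ell^*$. Lemma~\ref{lmm:regular}, $u_\ell\ge1$ and $C_2\ge C_1$ give $|\bt'|\ge\lambda/n$. Hence $D(\mathbf y,p_n)\le V(\bt')$ for every $\mathbf y\in\bt'$, and (a) follows from \eqref{eq:sound}.

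The node $\bt^\circ$ is regular and has level at least $\ell^*$. Since $k_\ell$ is nondecreasing, Lemma~\ref{lmm:regular} gives $\kappa(\bt^\circ)\ge\kappa_0:=c_1^2k/4$. Next, $u_{\ell^*}<1$ says that $\E N(B)<e^{C_2k}\lambda$. Take $C_4$ so large that $e^{C_4\kappa_0}\ge8e^{C_2k}$ for all $k\ge1$. By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:NB}
N(B)\le e^{C_4\kappa_0}\lambda .
\end{equation}
This implies (b).

If $\lambda\le e^{C_4\kappa_0}$, then (c) holds vacuously. Suppose instead that $\lambda>e^{C_4\kappa_0}$. Then $k\le\log\lambda$, and by increasing $C_4$ we may take $d=e^{\lambda-1}$ to exceed any given constant. Also, \eqref{eq:NB} implies $N(B)\le\lambda^2$. Condition on the values of the at most $k$ coordinates with $\tau_j>\theta_{\ell^*}$. They determine which points lie in $B$. The remaining coordinates, of which there are at least $d/2$, are still independent and uniform. Each separates a given simple pair with probability $2/\binom{q+q'}q\ge2d^{-1/4}$. The number that do so is binomial with mean at least $d^{3/4}\ge2\sqrt d$. By Chernoff's bound, it is below $\sqrt d$ with probability at most $e^{-d^{3/4}/8}$. On \eqref{eq:NB} there are at most $3^{\lambda^2}$ pairs in $B$, and $3^{\lambda^2}e^{-d^{3/4}/8}\le1/8$ for large $d$.

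The three failure probabilities sum to at most $3/8$, which proves the claim.

\emph{Step 2: few splits below a critical node are informed.} Let $\bt$ be a critical node with no critical ancestor. Condition on the data and on the tie-breaking at the proper ancestors of $\bt$. Write $N=N(\bt)$ and $\kappa=\kappa(\bt)$. We classify the splits in the subtree rooted at $\bt$. If $\lambda>e^{C_4\kappa}$, call a split \emph{blind} when the points in its two daughters form a simple pair. If $\lambda\le e^{C_4\kappa}$, no split is blind. All other splits are \emph{informed}. Their number $M$ satisfies
\begin{equation}\label{eq:M}
\log(M+1)\le C\kappa .
\end{equation}
Indeed, if $\lambda\le e^{C_4\kappa}$, then $M+1\le N\le e^{2C_4\kappa}$ by (b). Otherwise $\log d\ge\lambda/2$. If an informed split divides $N'\le N$ points and its smaller daughter receives $q$ of them, then
\[
\tfrac14\log d<\log\binom{N'}q\le q\log\frac{eN}q\le2\sqrt{qN}.
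\]
So both daughters contain at least $(\log d)^2/(64N)$ points. Lemma~\ref{lmm:marked}(i) and (b) give $M+1\le\max\{1,64N^2/(\log d)^2\}\le256e^{2C_4\kappa}$. This proves \eqref{eq:M}.

\emph{Step 3: blind splits miss most of the variation.} Suppose $\lambda>e^{C_4\kappa}$, so that $N\le\lambda^2$. Consider any node of the subtree. If one of its maximizing candidates is blind, then by (c) at least $\sqrt d$ candidates divide the points in the same way. All of them are maximizers. Fewer than $N$ candidates use a given coordinate $j$. So, given the earlier choices, CART makes a blind split along $j$ at this node with probability at most $N/\sqrt d$. The subtree has fewer than $N$ splits. Hence $j$ is used by some blind split with probability at most $N^2/\sqrt d\le\lambda^4/\sqrt d$, which is at most $1/4$ when $C_4$ is large.

Let $J$ be the set of relevant coordinates used by no blind split of the subtree. By Markov's inequality, with conditional probability at least $1/2$,
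\begin{equation}\label{eq:J}
V_J:=\sum_{j\in J}v_j(\bt)^2\ge V(\bt)/2 .
\end{equation}
If $\lambda\le e^{C_4\kappa}$, then \eqref{eq:J} holds surely.

\emph{Step 4: the variation that remains.} Fix a realization of the subtree that satisfies \eqref{eq:J}. Let $\bX$ be uniform on $\bt$, and put
\[
e_j=\E_\bX\log\frac{|I_j(\bt)|}{|I_j(\bt(\bX))|}\ge0 .
\]
Every split along a coordinate in $J$ is informed, so Lemma~\ref{lmm:marked}(ii) gives $\sum_{j\in J}e_j\le\log(M+1)$. The weights $\pi_j=v_j(\bt)^2/V_J$, $j\in J$, sum to one, and each is at most $2/\kappa$. By the lower bound in Lemma~\ref{lmm:doubling} and two applications of Jensen's inequality,
\[
\E_\bX V(\bt(\bX))\ge c\sum_{j\in J}v_j(\bt)^2e^{-2ae_j}\ge cV_J\exp\Big(-2a\sum_{j\in J}\pi_je_j\Big)\ge cV_J\exp\Big(-\frac{4a\log(M+1)}\kappa\Big).
\]
By \eqref{eq:M} and \eqref{eq:J}, this is at least $cV(\bt)$.

The critical nodes with no critical ancestor are disjoint, and they cover all critical nodes. Summing over them, and then using (a) and Step 1, we obtain
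\[
\E\,\App(\Tm)\ge\frac1{A^2}\,\E\int V(\bt(\bx))\,d\bx\ge c\,\E\sum_\bt|\bt|V(\bt)\ge c\int D(\bx,p_n)\,d\bx .\qedhere
\]
\end{proof}

For the rule in Remark~\ref{rmk:ties}, change (c) to ask for one separating coordinate among the first $\lceil\sqrt d\rceil$. In Step 1 this fails with probability at most $3^{\lambda^2}e^{-2d^{1/4}}\le1/8$. Every blind split then uses one of these irrelevant coordinates, so \eqref{eq:J} holds surely. The rest of the proof is unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:water}]
By Theorem~\ref{thm:ideal}, it suffices to show that $\int D(\bx,p)\,d\bx\asymp W(p)\asymp\Opt(1/p)$ for $0<p\le1$.

Let $z$ attain the minimum in \eqref{eq:W}. Each $\bx$ lies in a box with side lengths $z_j$, and $v_j(I)\le w_j|I|$. So Lemma~\ref{lmm:gain} gives
\begin{equation}\label{eq:DW}
D(\bx,p)\le W(p)/4\qquad\text{for every }\bx .
\end{equation}
The grid with $\lfloor1/z_j\rfloor$ equal pieces in direction $j$ is generated by a tree. It has at most $1/p$ cells, with sides at most $2z_j$. Hence $\Opt(1/p)\le W(p)$.

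For the lower bounds, put $\psi_j=\log(w_j/h_j)\ge0$, with $\psi_j=0$ if $w_j=0$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
v_j(I)\ge w_j|I|\exp\Big(-\frac1{|I|}\int_I\psi_j\Big).
\end{equation}
Let $\psi_j^*(x)$ be the supremum of the averages of $\psi_j$ over the subintervals of $[0,1]$ that contain $x$. The Hardy--Littlewood maximal inequality states that $\|\psi_j^*\|_2\le C\|\psi_j\|_2$, so $\int\psi_j^*\le C$. For $y\in\mathbb R^d$, let
\[
\Psi(y)=\min_z\sum_jw_j^2z_j^2e^{-2y_j},
\]
with $z$ constrained as in \eqref{eq:W}. The objective is jointly convex in $(\log z,y)$, and the constraints are linear in $\log z$. Thus $\Psi$ is convex. It is also nonincreasing in each argument. By Lemma~\ref{lmm:gain} and \eqref{eq:jensen}, $A^2D(\bx,p)\ge\Psi(\psi_1^*(x_1),\dots,\psi_d^*(x_d))$. Jensen's inequality now gives
\[
A^2\int D(\bx,p)\,d\bx\ge\Psi(C,\dots,C)=e^{-2C}W(p).
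\]

Finally, take a partition into at most $1/p$ boxes, and let $R(\bX)$ be the box containing $\bX$. Put $z_j=\exp(\E\log|I_j(R(\bX))|)$. The entropy of the partition is at most $\log(1/p)$, so $\prod_jz_j\ge p$. Given $R(\bX)$, the coordinate $X_j$ is uniform on the $j$th side. The average of $\psi_j$ over that side therefore has expectation $\int\psi_j\le A$. By \eqref{eq:jensen} and Jensen's inequality, $\E v_j(R(\bX))^2\ge e^{-2A}w_j^2z_j^2$. Summing over $j$ and using Lemma~\ref{lmm:gain} gives $\Opt(1/p)\ge A^{-2}e^{-2A}W(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Taking $z_j=p^{1/d_0}$ for the relevant inputs and $z_j=1$ for the others gives $W(p)\le d_0p^{2/d_0}$. The inequality of arithmetic and geometric means gives $W(p)\ge A^{-2}d_0p^{2/d_0}$. Theorem~\ref{thm:water} then yields the lower bound and the claim about $\widehat Y_1$.

The ordinary prediction at $\bx$ equals $f(\bX_i)$ for some $\bX_i\in\bt(\bx)$. By Assumption~\ref{ass:main}(i) and Cauchy--Schwarz,
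\[
\big(\widehat Y(\Tm,\bx)-f(\bx)\big)^2\le\Big(\sum_jv_j(\bt(\bx))\Big)^2\le d_0V(\bt(\bx)).
\]
Now apply \eqref{eq:pointwise} and \eqref{eq:DW}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Write $L=\log(1/p_n)$ and $W=W(p_n)$. By Theorem~\ref{thm:water}, each of (i) and (ii) is equivalent to $W\to0$. The proof of that theorem with $p=1$ shows that $\sum_jw_j^2\asymp\VAR(f(\bX))=1$. For every integer $q\ge1$,
\begin{equation}\label{eq:tail}
e^{-2L/q}\sum_{j\ge q}w_j^2\le W\le e^{-2L/q}\sum_jw_j^2+\sum_{j>q}w_j^2 .
\end{equation}
For the upper bound, take $z_j=e^{-L/q}$ if $j\le q$ and $z_j=1$ otherwise. For the lower bound, note that a feasible $z$ has fewer than $q$ entries below $e^{-L/q}$.

The upper bound shows that (iii) implies $W\to0$. Conversely, suppose $W\to0$. The lower bound with $q=1$ forces $L\to\infty$. For large $n$, put $q_n=\lceil4L/\log(1/W)\rceil$. Then $L/q_n\to\infty$, and \eqref{eq:tail} gives $\sum_{j\ge q_n}w_j^2\le\sqrt W\to0$.
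\end{proof}

The example $w_j=j^{-b}$ in Section~\ref{sec:main} is handled in the same way. The lower bound is \eqref{eq:tail} with $q=\lceil L\rceil$. For the upper bound, take $q=\lceil L/b\rceil$ and $z_j=\min\{1,(j/q)^b\}$. Then $\prod_jz_j=(q!/q^q)^b\ge e^{-b(q-1)}\ge p_n$, and $\sum_jw_j^2z_j^2\le C(b)q^{1-2b}$.

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lmm:marked}
Consider a finite tree rooted at a box $\bt$, in which $M$ of the splits are marked.
\begin{enumerate}
\item[(i)] If $M\ge1$ and both daughters of each marked split contain at least $q$ points, then $N(\bt)\ge(M+1)q$.
\item[(ii)] Let $\bX$ be uniform on $\bt$. Sum $\log(|\mathrm{parent}|/|\mathrm{daughter}|)$ over the marked splits on the path of $\bX$, using the daughter that contains $\bX$. This sum has expectation at most $\log(M+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the tree. Let $M_L$ and $M_R$ be the numbers of marked splits in the two subtrees of the root.

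Suppose the root split is marked, so that $M+1=(M_L+1)+(M_R+1)$. The daughters contain at least $(M_L+1)q$ and $(M_R+1)q$ points. This holds by induction when the count is positive, and by hypothesis when it is zero. So (i) holds. By concavity of the logarithm, the expectation in (ii) is at most
\[
P_L\log\frac{M_L+1}{P_L}+P_R\log\frac{M_R+1}{P_R}\le\log(M+1).
\]
Suppose the root split is not marked, so that $M=M_L+M_R$. Then (i) follows by adding the bounds for the subtrees that contain a marked split. The expectation in (ii) is at most $P_L\log(M_L+1)+P_R\log(M_R+1)\le\log(M+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In this proof, constants depend on $\beta$, $r$ and the finite family. In all three cases $g_j$ is Lipschitz, so Assumption~\ref{ass:main}(i) holds. In any box, the $j$th main effect has the form $\phi(g_j(X_j))$, where the difference quotients of $\phi$ lie in $[\beta,1]$. A variance is half the mean squared difference of two independent copies. So the standard deviation of the main effect is at least $\beta$ times that of $g_j(X_j)$.

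Write $\mathrm{sd}_I(g)$ for the standard deviation of $g$ under the uniform law on $I$. It remains to show, for each nonconstant $g$ of the three types, that
\begin{equation}\label{eq:two}
\int_I|g'|\le C\,\mathrm{sd}_I(g)\quad\text{for all intervals }I,\qquad \int_0^1\log^2\frac{\sup|g'|}{|g'|}\le C .
\end{equation}
Both properties are unchanged when $g$ is multiplied by a nonzero scalar.

(a) Map $I$ affinely onto $[0,1]$. The two sides of the first inequality are then norms on the finite dimensional space of polynomials of degree at most $r$ modulo constants, so they are equivalent. This observation is from \cite{mw}. If the $\zeta_i$ are the complex roots of $g'$, then
\[
\frac{\sup|g'|}{|g'(x)|}\le\prod_i\Big(1+\frac1{|x-\operatorname{Re}\zeta_i|}\Big).
\]
The logarithm of each factor is bounded in $L^2[0,1]$ by an absolute constant.

(b) Here $\int_I|g'|\le|I|$ and $\mathrm{sd}_I(g)\ge\beta|I|/\sqrt{12}$. Also $\sup|g'|/|g'|\le1/\beta$ almost everywhere.

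(c) Fix $y\in[0,1]$, and let $q$ be the least admissible order of derivative at $y$. On a neighborhood $U$ of $y$, the derivative $g^{(q)}$ has constant sign and $b\le|g^{(q)}|\le2b$ for some $b>0$. Let $I\subset U$ and $\eta=|I|/(q+1)$. For $x$ in the initial subinterval of $I$ of length $\eta$, the mean value theorem for finite differences gives
\[
\Big|\sum_{i=0}^q(-1)^i\binom qi g(x+i\eta)\Big|\ge b\eta^q .
\]
The coefficients sum to zero, so we may subtract from $g$ its mean on $I$. Averaging over $x$ then gives $b|I|^q\le C\,\mathrm{sd}_I(g)$. Let $\Pi$ be the Taylor polynomial of $g$ of degree $q-1$ at a point of $I$. Then $\mathrm{sd}_I(g-\Pi)\le\int_I|g'-\Pi'|\le2b|I|^q$. Applying (a) to $\Pi$,
\[
\int_I|g'|\le C\,\mathrm{sd}_I(\Pi)+2b|I|^q\le C\,\mathrm{sd}_I(g)+Cb|I|^q\le C\,\mathrm{sd}_I(g).
\]
Finitely many such neighborhoods cover $[0,1]$. So the first part of \eqref{eq:two} holds for all intervals shorter than some $\eta_0>0$. Every longer interval $I$ contains one of finitely many fixed intervals $J$, on each of which $g$ is nonconstant. Since $\mathrm{sd}_I(g)^2\ge|J|\,\mathrm{sd}_J(g)^2$, the inequality holds for these intervals too.

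Finally, minimality of $q$ means that the derivatives of orders $1,\dots,q-1$ vanish at $y$. Taylor's theorem gives $|g'(x)|\ge c|x-y|^{q-1}$ on $U$. The same finite cover now proves the second part of \eqref{eq:two}.
\end{proof}

\end{document}
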